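# The Price of Validity in Venn Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Venn–Abers predictors use the same observations to train a scoring classifier and to calibrate it. This paper determines how much such reuse can achieve in the worst case. Suppose a known classifier is trained on $l$ observations, and a perfectly calibrated multiprobabilistic predictor is given these observations and $k$ more. We show that the minimax value of its expected width plus its excess loss has exact order $(k+1)^{-2/3}$, uniformly in $l$, for both log loss and square loss. Calibrating on the $k$ extra observations alone is therefore optimal up to a constant factor, however large $l$ is. We also give lower bounds for approximate calibration and for stable classifiers, and show that reuse does help when all labels are noisy.

## 1 Introduction

Venn predictors go back to [1], and Venn–Abers predictors to Vovk and Petej [2]. They output two probabilities, a suitable selection from which is perfectly calibrated. This validity is useful when the two probabilities are close and predict about as well as the underlying classifier. In Section 2 we add the width of the prediction to its excess loss and call the sum the *price of validity*.

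The method of [2] trains and calibrates on the same data. Its inductive version [3] calibrates on held-out observations only, which looks wasteful. Our main result (Theorem 1) says that in the worst case nothing is wasted. With $k$ observations beyond the classifier's $l$, the optimal price has order $(k+1)^{-2/3}$ for every $l$. The lower bound covers all Venn predictors, and also non-invariant and randomized predictors with complete knowledge of the classifier. It follows from a bound for arbitrary probabilistic predictors (Theorem 2), which also applies to cross Venn–Abers predictors [3].

The exponent $2/3$ is familiar when the classifier is fixed in advance: see [4] for binning and [5] for Venn–Abers calibration. Our upper bound is a routine result of this kind. The guarantees "without sample splitting" in [6] also concern a fixed classifier. Hu, Tian, and Yang [7], building on [8], show that online recalibration with calibration error $\zeta$ and excess square loss $\zeta^2$ needs order $\zeta^{-3}$ rounds. Their recalibrator sees only forecasts and labels. Corollary 1 shows that order $\zeta^{-3}$ *additional* IID observations are needed even by a method that sees the objects and the classifier's whole training sequence, of any length.

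The closest results on reusing training data concern estimating a classifier's loss. Luo and Barber [9] prove limits for black-box methods. Nachum, Urbanke, and Weinberger [10] give algorithms for which cross-validation is no better, up to a constant, than a single fold. Gastpar, Nachum, Shafer, and Weinberger [11] use parities to show that accuracy can be incompatible with estimability, and our case $k=0$ is in the same spirit. These results do not give our rate. A calibration method is free to replace the classifier by a better one, and a single number can be estimated from $k$ observations with squared error $O(1/k)$. We have to hide about $k^{1/3}$ calibration parameters at once in a classifier that is nearly Bayes optimal.

Section 3 constructs such a classifier and Section 4 analyses it. Section 5 considers two ways of escaping the lower bound when $k=0$. Mean-square stability of order $1/l$ still leaves a price of order at least $l^{-2/5}$. If all labels are noisy, however, the price can be made to tend to zero for every classifier.

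## 2 The price of validity

An *observation* is a pair $z=(x,y)$ of an object $x$ and a label $y\in\{0,1\}$. Let $l\ge1$ and $k\ge0$, and let $Z_1,\dots,Z_{l+k},(X,Y)$ be IID observations with distribution $Q$.

Throughout, $\lambda(p,y)$ is either the square loss $(y-p)^2$ or the log loss $-y\ln p-(1-y)\ln(1-p)$. Let $\operatorname{Div}(q,p)$ be the expected excess loss of $p$ over $q$ when the label is $1$ with probability $q$. It is either $(q-p)^2$ or the Kullback–Leibler divergence, so
$$
(q-p)^2\le \operatorname{Div}(q,p)\le\frac{(q-p)^2}{p(1-p)}. \tag{1}
$$

A *classifier* $A$ is a measurable map from a training sequence and a test object to a score in $[0,1]$. It is *invariant* if the order of the training sequence is irrelevant. We set
$$a:=A(Z_1,\dots,Z_l,X)$$
and consider only $Q$ with $\mathbb E\lambda(a,Y)<\infty$. A *probabilistic predictor* computes $P\in[0,1]$ from $Z_1,\dots,Z_{l+k}$, $X$, and independent random numbers. Its *regret* is
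$$\operatorname{Reg}:=\mathbb E\lambda(P,Y)-\mathbb E\lambda(a,Y).$$

An *interval predictor* also outputs an interval $[\underline P,\overline P]\subseteq[0,1]$ containing $P$. It is *valid* if for every $Q$ there is a random variable $P^*\in[\underline P,\overline P]$ with $\mathbb E(Y\mid P^*)=P^*$ a.s. We allow $P^*$ to depend on $Q$, on $Y$, and on further randomness. By [2, Theorem 1], a Venn predictor with output $(p_0,p_1)$ is valid, with the interval $\operatorname{conv}(p_0,p_1)$, any $P$ in it, and $P^*=p_Y$. The *price* of a valid predictor under $Q$ is
$$\mathbb E(\overline P-\underline P)+\operatorname{Reg}.$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold for both loss functions.*

*(a) For every classifier and all $l,k$, some valid predictor has price at most $C(k+1)^{-2/3}$ under every $Q$.*

*(b) There is an invariant classifier on a countable object space such that, for all $l,k$, every valid predictor has price at least $c(k+1)^{-2/3}$ under some $Q$.*

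Intuitively, a classifier can use up its training observations so thoroughly that they are worthless for calibration. We deduce (b) from a statement that does not mention validity, proved in Sections 3 and 4.

**Theorem 2.** *There are a constant $c>0$ and an invariant classifier $A$ on a countable object space with the following property. For all $l,k$ and every integer $t\ge(k+1)^{1/3}$ there is a family $\mathcal Q_{l,k,t}$ of finitely supported distributions such that every probabilistic predictor satisfies*
$$
\operatorname{Reg}+\mathbb E\bigl((Y-P)f(P)\bigr)\ge c\,t^{-2} \tag{2}
$$
*for some $Q\in\mathcal Q_{l,k,t}$ and some $\frac12$-Lipschitz function $f$ on $[0,1]$ with $|f|\le 1/(2t)$.*

*Proof of Theorem 1.* Part (a) is Proposition 1 below. For (b), take $t=\lceil(k+1)^{1/3}\rceil$ and use the standard Lipschitz test of calibration [12, 13]. The function $p\mapsto(Y-p)f(p)$ is $1$-Lipschitz, and its value at $P^*$ has mean zero. Hence the second term in (2) is at most $\mathbb E(\overline P-\underline P)$. ∎

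**Corollary 1.** *For the classifier of Theorem 2, suppose a probabilistic predictor has $\mathbb E|\mathbb E(Y\mid P)-P|\le\zeta$ and $\operatorname{Reg}\le\zeta^2$ under every $Q$. Then $k+1\ge c'\zeta^{-3}$ for an absolute constant $c'>0$, whatever $l$ is.*

*Proof.* With the same $t$, (2) gives $\zeta^2+\zeta/(2t)\ge ct^{-2}$. So $\zeta t$ is bounded below by a positive constant. ∎

By Jensen's inequality, the corollary also applies when calibration error is measured conditionally on the training sequence and then averaged.

### Inductive Venn–Abers predictors

Train $A$ on $Z_1,\dots,Z_l$, score the other $k$ training objects and the test object, and round these scores independently at random as described below. Let $\bar a$ be the rounded test score. For $y\in\{0,1\}$, give the test object the label $y$, fit isotonic regression to the $k+1$ pairs of rounded scores and labels, and let $p_y$ be its value at $\bar a$. Output $[p_0,p_1]$ and the minimax probability $P=p_1/(1-p_0+p_1)$ of [2].

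**Proposition 1.** *This predictor is valid. For a suitable rounding, its price is at most $86(k+1)^{-2/3}$.*

*Proof.* Given $Z_1,\dots,Z_l$, the $k+1$ pairs are IID. Each value of an isotonic fit is the mean label on its level set [2, Lemma 1], so exchangeability gives $\mathbb E(Y\mid p_Y)=p_Y$.

We round to an arcsine grid, as in [14]. Put $J=\lceil(k+1)^{1/3}\rceil$, $\tau=\pi/(2J+2)$, and $g_i=\sin^2(i\tau)$ for $1\le i\le J$. Suppose $a\in[g_i,g_{i+1}]$ and $g=\sin^2\vartheta$ is either endpoint. Then $|a-g|\le\tau(\sin2\vartheta+\tau)\le2\tau\sin2\vartheta$, so (1) gives $\operatorname{Div}(a,g)\le16\tau^2$.

Randomize between the two endpoints so as to preserve the expected loss on the label that $a$ considers less likely (either label if $a=1/2$). The other label has probability at least $1/2$ under $a$, so its expected loss increases by at most $32\tau^2$. Round scores outside $[g_1,g_J]$ to the nearest grid point, which increases the loss on either label by at most $2g_1\le2\tau^2$. Thus
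$$\mathbb E\lambda(\bar a,Y)\le\mathbb E\lambda(a,Y)+80/J^2.$$

We use two standard facts about isotonic regression [15]. First, it minimizes both cumulative losses over all increasing functions, including the identity. By exchangeability, $\mathbb E\lambda(p_Y,Y)\le\mathbb E\lambda(\bar a,Y)$.

Second, $p_y$ is the maximum over $s\le\bar a$ of the minimum over $s'\ge\bar a$ of the mean label of the pairs with scores in $[s,s']$. Hence $0\le p_1-p_0\le1/m$, where $m$ is the number of pairs with score $\bar a$. By exchangeability, $\mathbb E(1/m)\le J/(k+1)$.

Finally, $\lambda(P,Y)-\lambda(p_Y,Y)$ equals $\ln(1+p_1-p_0)$ for log loss and is at most $2(p_1-p_0)$ for square loss. The price is therefore at most $3J/(k+1)+80/J^2\le86(k+1)^{-2/3}$. ∎

## 3 A classifier that is hard to calibrate

Each object will list the votes of many experts, who usually abstain. Some experts never err and the others guess. The classifier discards the experts that have erred, as in Valiant's elimination algorithm [16]. However large $l$ is, we can start with so many guessers that they make up a constant fraction of the survivors.

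The experts form groups, one for each calibration parameter. Every object also displays a list of *blocks* of experts. A hidden bit for each group determines whether a few blocks of reliable experts have been planted in this list. If they have, a survivor lying in more surviving blocks is slightly more trustworthy. The planted blocks will be numerous enough to affect calibration and too few to be detected. Averaging over such hidden bits is the familiar scheme of Assouad's lemma.

### The distributions

Let $\varepsilon$ be a small absolute constant, to be fixed in Section 4, such that $L:=1/\varepsilon$ is an integer. Set $n:=l+k+1$ and
$$
\delta:=\frac{\varepsilon^2}{t},\quad K:=\frac1\delta,\quad \beta:=\frac{\varepsilon^2}{t^2},\quad N:=\frac{t^4}{\varepsilon^2},\quad \gamma:=\frac{\varepsilon^5}{t^5},\quad \sigma^2:=\varepsilon\delta^2 .
$$
Then
$$
t\beta=\delta,\quad \beta^2N=\varepsilon^2,\quad \gamma KN=\varepsilon,\quad \beta N\sigma^2=\varepsilon^5,\quad (k+1)\gamma\le\sigma^2. \tag{3}
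$$
For $j=1,\dots,K$ put $b_j:=1+j\delta\in(1,2]$ and $\varphi_j:=e^{-b_j}$. Define $u_j\in(0,1)$ and $\nu_j$ by
$$
\nu_j=u_j+(1-u_j)(1-\gamma)^n,\qquad (1-u_j)(1-\gamma)^n=\varphi_j\nu_j .
$$
Take disjoint groups $E_1,\dots,E_K$ of *experts* with $|E_j|=\lceil N/\nu_j\rceil$. Do the following independently for each $j$.

1. Declare each expert in $E_j$ *reliable* with probability $u_j$, independently.
2. Draw an independent fair bit $\omega_j$.
3. Independently form a bag $H_j$ of *background blocks*. Each $B\subseteq E_j$, including the empty set, has an independent Poisson multiplicity with mean $\beta^{|B|-1}(1-\beta)^{N-|B|}$.
4. If $\omega_j=1$, add $t$ *planted blocks* to $H_j$, as follows. Each reliable expert in $E_j$ independently chooses the set $I\subseteq\{1,\dots,t\}$ of planted blocks that it joins. A nonempty $I$ has probability $\beta^{|I|}(1-\beta)^{t-|I|}/(1-\varphi_j)$. These probabilities sum to at most $2\delta$, and the rest goes to $I=\emptyset$. Unreliable experts join no planted block.

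The bag $H_j$ does not record which blocks were planted. Let $U$ be the set of reliable experts and $H:=(H_1,\dots,H_K)$.

An observation from the distribution $Q_{U,H}$ is generated as follows. Its label $y$ is a fair bit. Each expert $i$ receives a *mark* $e_i$, independently of $y$ and of the other marks. For $i\notin U$ the mark is $1$, $-1$, or $0$ with probabilities $\gamma$, $\gamma$, $1-2\gamma$. For $i\in U$ it has the same law conditioned on $e_i\ne-1$. The object consists of the *header* $(t,E_1,\dots,E_K,H)$ and the *votes* $x_i:=(2y-1)e_i$. We say that $i$ *votes* if $e_i\neq0$ and *errs* if $e_i=-1$.

The family $\mathcal Q_{l,k,t}$ consists of all $Q_{U,H}$. Only countably many objects occur over all $l,k,t$.

### The classifier

For a set $S$ of experts, let $m_j(S)$ be the number of blocks of $H_j$ contained in $S$, counted with multiplicity. For $i\in E_j$, let $d_i(S)$ be the number of these blocks that contain $i$. Write $\Lambda(s):=1/(1+e^{-s})$.

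> **Algorithm 1** The classifier $A$
>
> **Input:** a training sequence and a test object with votes $(x_i)$
>
> - Discard training observations whose header differs from that of the test object.
> - Set $S$ to the set of experts that never err in the training sequence.
> - Set $D:=\{i\in S: x_i\ne0\}$.
> - If $D=\{i\}$ with $i\in E_j$, output $\Lambda\bigl(x_i\bigl[b_j+\tfrac12\delta(\min(d_i(S),L)-1)\bigr]\bigr)$.
> - Otherwise output $\Lambda\bigl(\sum_j b_j\sum_{i\in D\cap E_j}x_i\bigr)$.

For $\theta\in[0,1]^K$, let $T_\theta(S)$ be the output computed from $S$ with the factor $\frac12$ replaced by $\theta_j$. Thus $A$ outputs $T_{1/2}(S)$, and $T_0(S)$ is always given by the last formula.

### Posterior probabilities

Until the end of Section 4, all probabilities include the random choice of $(U,\omega,H)$. The test observation has number $n$, and $x_i$ refers to its votes. Let $S_r$ be the set of experts that do not err in the first $r$ observations. Put
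$$
S:=S_{n-1},\qquad D_\pm:=\{i\in S:x_i=\pm1\},\qquad D:=D_+\cup D_- .
$$
Let $\mathcal D:=(Z_1,\dots,Z_{n-1},X)$ be the predictor's data, and set
$$
q:=\mathbb P(Y=1\mid\mathcal D),\qquad \eta:=\mathbb P(Y=1\mid\mathcal D,\omega).
$$

For any fixed set $V$ of experts, the number of background blocks of $H_j$ inside $V$ is Poisson with mean
$$\mu_j(V):=\beta^{-1}(1-\beta)^{N-|V\cap E_j|}.$$
Given their number, these blocks are independent *$\beta$-subsets* of $V\cap E_j$, meaning that each element is included independently with probability $\beta$.

With $(m)_t:=m(m-1)\cdots(m-t+1)$, define, for $W\subseteq S$,
$$
R_j(V):=\frac{(m_j(V))_t}{\mu_j(V)^t},\qquad w_j:=\frac{R_j(S)}{1+R_j(S)},\qquad \rho_j(W):=\frac{R_j(S\setminus W)}{R_j(S)}.
$$
If $m_j(S)<t$, then $w_j=\omega_j=0$, and we set $\rho_j:=1$. Finally, let
$$
G_\theta(W):=\prod_j\varphi_j^{|W\cap E_j|}\bigl(1-\theta_j+\theta_j\rho_j(W)\bigr),\qquad
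B_\theta:=\frac{G_\theta(D_-)}{G_\theta(D_-)+G_\theta(D_+)} .
$$

**Lemma 1.** *Almost surely, $\eta=B_\omega$ and $q=B_w$.*

*Proof.* Let $e$ be the array of all marks in the $n$ observations, and let $\pi(e)$ be its probability when no expert is reliable. Making one expert reliable multiplies the probability of its marks by $(1-\gamma)^{-n}$ if it is in $S_n$, and by $0$ otherwise. Therefore
$$
\mathbb P(e)=\pi(e)\prod_j(1-u_j)^{|E_j|}\varphi_j^{-|S_n\cap E_j|}.
$$
Moreover, given $e$, the experts in $S_n\cap E_j$ are independently reliable with probability $1-\varphi_j$.

By step 4, given $e$ and $\omega_j=1$, the planted blocks are thus exactly $t$ independent $\beta$-subsets of $S_n\cap E_j$. They have the same law as the background blocks inside $S_n$. So planting only shifts the Poisson variable $m_j(S_n)$ by $t$, and the likelihood ratio of this shift is $R_j(S_n)$. Consequently
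$$
\mathbb P(e,H,\omega)\propto\pi(e)\,\pi'(H)\prod_j\varphi_j^{-|S_n\cap E_j|}R_j(S_n)^{\omega_j},
$$
where $\pi'$ is the law of the background and $0^0=1$.

The labels are fair bits independent of $(e,H,\omega)$. Given $\mathcal D$, the two values of $Y$ correspond to two arrays that differ in the sign of the last row and so have the same $\pi(e)$. We have $S_n=S\setminus D_-$ if $Y=1$ and $S_n=S\setminus D_+$ if $Y=0$. This gives $\eta=B_\omega$. Summing over $\omega$ replaces $R_j^{\omega_j}$ by $1+R_j$ and gives $q=B_w$. ∎

## 4 Proof of the lower bound

In this section $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$. They are uniform in $l,k,t$, the expert, and the predictor. Put
$$
S':=S_l,\qquad D':=\{i\in S':x_i\neq0\},\qquad h:=|D|,\qquad h':=|D'|,
$$
so that $S'\supseteq S$ and $a=T_{1/2}(S')$.

For $i\in E_j$ and $l\le r\le n$, (3) gives
$$
\nu_j\le\mathbb P(i\in S_r)\le\nu_j(1-\gamma)^{-(k+1)}\le\nu_j(1+2\sigma^2). \tag{4}
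$$
Also, $N\le|E_j|\nu_j\le N+1$, and every expert votes with probability between $\gamma$ and $2\gamma$. Hence
$$
\varepsilon\le\mathbb Eh\le\mathbb Eh'\le3\varepsilon,\qquad \mathbb E|D'\setminus D|\le8\varepsilon\sigma^2. \tag{5}
$$
For $i\in E_j$ write $d_i:=d_i(S)$ and $v_i:=1/(\beta\max(m_j(S),1))$.

**Lemma 2.** *Fix an integer $p\ge1$, let $i\in E_j$, and condition on $i\in D$. The variables $e^{h'}$, $d_i$, and $v_i$ have $L^p$ norms $O(1)$. The variables*
$$
1_{\{h\ge2\}},\qquad \beta m_j(S)-1,\qquad w_j-\tfrac12,\qquad d_i(S')-d_i
$$
*have $L^p$ norms $o(1)$. The event $d_i=0$ has probability $e^{-1}+o(1)$. The bound on $e^{h'}$ also holds when we condition on $i\in D'\setminus D$ instead.*

*Proof.* Neither conditioning affects the reliability or marks of the other experts. So $h'-1$ is a sum of independent indicators with total mean at most $3\varepsilon$. This proves the claims about $h$ and $h'$.

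Let $\alpha:=\beta\mu_j(S)=(1-\beta)^{N-|S\cap E_j|}$. The variable $\xi:=|S\cap E_j|-1$ is binomial. By (3) and (4), $\mathbb E\xi\le2N$ and $\beta(\mathbb E\xi+1-N)=o(1)$. For $|s|\le1$,
$$1\le\mathbb Ee^{s(\xi-\mathbb E\xi)}\le e^{2Ns^2}.$$
Since $\beta^2N=\varepsilon^2$, it follows that $\mathbb E\alpha^r\to1$ for every fixed real $r$. Expanding even powers gives $\|\alpha-1\|_p=o(1)$. The same holds for $\alpha':=\beta\mu_j(S')$.

Now condition further on $U$ and all marks, and write $m=m_j(S)$ and $\mu=\alpha/\beta$. The bit $\omega_j$ remains fair. All planted blocks lie in $U\subseteq S$, so $m=\omega_jt+\Pi$, where $\Pi$ is Poisson with mean $\mu$ and independent of $\omega_j$. The standard bounds
$$
\|\Pi-\mu\|_p=O(1+\sqrt\mu),\qquad \mathbb E(\Pi+1)^{-p}\le p!\,\mu^{-p},
$$
averaged over $\alpha$, give the claims about $\beta m-1$ and $v_i$.

The number of background blocks counted by $d_i$ is Poisson with mean $\alpha$. The number of planted blocks counted takes each positive value with at most twice its $\operatorname{Bin}(t,\beta)$ probability, and $t\beta=o(1)$. The difference $d_i(S')-d_i$ is Poisson with mean $\alpha'-\alpha$. These facts give the three claims involving $d_i$.

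Finally, $R:=(m)_t/\mu^t$ is the likelihood ratio of $m$ under $\omega_j=1$ against $\omega_j=0$. Let $\mathbb E_0$ denote expectation under $\omega_j=0$. From $(m)_t^2=\sum_r\binom tr^2r!\,(m)_{2t-r}$ we get
$$
\mathbb E_0R^2=\sum_{r=0}^t\binom tr^2\frac{r!}{\mu^r}\le e^{t^2/\mu}=e^{\varepsilon^2/\alpha}.
$$
The conditional mean of $(2w_j-1)^2$ is therefore
$$
\mathbb E_0\frac{(R-1)^2}{2(R+1)}\le\min\bigl(1,e^{\varepsilon^2/\alpha}-1\bigr).
$$
Its average over $\alpha$ is $o(1)$. Since $|2w_j-1|\le1$, the claim about $w_j$ follows for every $p$. ∎

Put $\tilde a:=T_{1/2}(S)$ and $\tilde\eta:=T_\omega(S)$, and let $\|\cdot\|$ be the unconditional $L^2$ norm. The next lemma says that $A$ is nearly Bayes optimal, even against a predictor with $k$ more observations.

**Lemma 3.** *We have*
$$
\|q-\tilde a\|=o(\sigma),\quad \|\eta-\tilde\eta\|=o(\sigma),\quad \|\eta-\tilde a\|=O(\sigma),\quad \mathbb E\operatorname{Div}(q,a)=o(\sigma^2).
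$$

*Proof.* For $i\in D\cap E_j$ set
$$
\Phi_i:=(1+d_i)^2(1+v_i)^2\Bigl(\varepsilon+|\beta m_j(S)-1|+|w_j-\tfrac12|+1_{\{h\ge2\}}\Bigr).
$$
We claim that, for $(\theta,\theta')=(\omega,\omega)$ and for $(\theta,\theta')=(w,\frac12)$,
$$
|B_\theta-T_{\theta'}(S)|\le O(\delta)\sum_{i\in D}\Phi_i. \tag{6}
$$
If $m:=m_j(S)\ge t$ and exactly $d$ of these $m$ blocks meet $W$, then
$$
\rho_j(W)=(1-\beta)^{-t|W\cap E_j|}\frac{(m-d)_t}{(m)_t}. \tag{7}
$$
The fraction is the probability that a random $t$-subset of $m$ items avoids $d$ given items. By the Bonferroni inequalities it lies between $1-td/m$ and $1-td/m+(td/m)^2/2$.

*Case $h=0$.* Both probabilities in (6) equal $1/2$.

*Case $h\ge2$.* Here $T_{\theta'}(S)=T_0(S)=B_0$. Put $\xi:=\delta\sum_{i\in D}(2+d_iv_i)$. For $W\subseteq D$, (7) gives
$$
1-\xi\le\prod_j\bigl(1-\theta_j+\theta_j\rho_j(W)\bigr)\le e^{\xi}.
$$
If $\xi\le1/2$, the log odds of $B_\theta$ and $B_0$ differ by at most $4\xi$, so $|B_\theta-B_0|\le\xi$. Otherwise $|B_\theta-B_0|\le1\le2\xi$. Either way (6) holds.

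*Case $D=\{i\}$, $i\in E_j$.* By symmetry assume $x_i=1$. The two probabilities are the values of the $1$-Lipschitz function $g\mapsto1/(1+\varphi_jg)$, $g\ge0$, at
$$
1+\theta_j(\rho_j(\{i\})-1)\quad\text{and}\quad \exp\bigl(\theta_j'\delta(1-\min(d_i,L))\bigr).
$$
Since $(d_i-L)_+\le\varepsilon d_i^2$, the second number is $1+\theta_j'\delta(1-d_i)+O(\varepsilon\delta(1+d_i)^2)$. If $m\ge t$, then (7) and $1-v_i=v_i(\beta m-1)$ give
$$
\rho_j(\{i\})=1+\delta-\delta d_iv_i+O\bigl(\delta^2(1+d_iv_i)^2\bigr)=1+\delta(1-d_i)+O(\delta\Phi_i).
$$
The final expression is also correct if $m<t$, since then $\rho_j=1$ and $|\beta m-1|\ge1/2$. As $|\theta_j-\theta_j'|\le|w_j-\frac12|$, this proves (6).

By (6), the Cauchy–Schwarz and Hölder inequalities, Lemma 2, and (5),
$$
\mathbb E\bigl(e^{3h'}(B_\theta-T_{\theta'}(S))^2\bigr)
\le O(\delta^2)\sum_i\mathbb P(i\in D)\,\mathbb E\bigl(he^{3h'}\Phi_i^2\mid i\in D\bigr)=o(\sigma^2). \tag{8}
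$$
Together with Lemma 1, this gives the first two assertions. The third follows because $\tilde\eta-\tilde a$ vanishes unless $D$ is a singleton $\{i\}$, in which case $|\tilde\eta-\tilde a|\le\delta(1+d_i)$.

For the last assertion, note that
$$
(a-\tilde a)^2\le|D'\setminus D|+\delta^2\sum_{i\in D}(d_i(S')-d_i)^2.
$$
By Lemma 2 and (5), $\mathbb E(e^{3h'}(a-\tilde a)^2)=o(\sigma^2)$. The log odds of $a$ are at most $3h'$ in absolute value, so (1) gives $\operatorname{Div}(q,a)\le4e^{3h'}(q-a)^2$. It remains to apply (8). ∎

We now show that, given $\omega$, the classifier is miscalibrated. Define
$$
c_j:=\Lambda(b_j-\delta/2),\qquad \psi_j(p):=\bigl(\delta/20-|p-c_j|\bigr)_+,\qquad f_\omega:=\sum_j(1-2\omega_j)\psi_j .
$$
Since $\Lambda'\ge1/10$ on $[0,2]$, the supports of the $\psi_j$ have disjoint interiors. Hence $f_\omega$ is $1$-Lipschitz and $|f_\omega|\le\delta/20$. Also $f_\omega(1/2)=0$, so (5) gives $\|f_\omega(\tilde a)\|\le\sigma$.

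**Lemma 4.** *For small enough $\varepsilon$, $\ \mathbb E\bigl((\eta-\tilde a)f_\omega(\tilde a)\bigr)\ge\sigma^2/3000$.*

*Proof.* By Lemma 3, replacing $\eta$ by $\tilde\eta$ changes the expectation by $o(\sigma^2)$. After this replacement only the events $D=\{i\}$ contribute. Fix $i\in E_j$.

On the event $D=\{i\}$, both $\tilde a$ and $\tilde\eta$ are determined by the marks, the labels, $H_j$, and $\omega_j$. For $j'\neq j$ the bit $\omega_{j'}$ is independent of these, so the term containing $\psi_{j'}$ has mean zero.

The term containing $\psi_j$ vanishes unless $x_i=1$ and $d_i=0$, since otherwise $\tilde a<1/2$ or $\tilde a\ge\Lambda(b_j)$. If $x_i=1$ and $d_i=0$, then $\tilde a=c_j$ and $\tilde\eta=\Lambda(b_j-\omega_j\delta)$, so
$$
(\tilde\eta-\tilde a)(1-2\omega_j)\psi_j(\tilde a)\ge(\delta/20)^2 .
$$

The label $Y$ is a fair bit independent of the marks and blocks. By Lemma 2, the probability of $\{h=1,\ x_i=1,\ d_i=0\}$ given $i\in D$ is thus $1/(2e)+o(1)$. Summing over $i$ and using (5), we obtain at least $(1/(800e)-o(1))\sigma^2$. ∎

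*Proof of Theorem 2.* Take any probabilistic predictor and put $\Delta:=\|P-\tilde a\|$. By (1) and Lemma 3, its regret averaged over $(U,\omega,H)$ is
$$
\mathbb E\operatorname{Div}(q,P)-\mathbb E\operatorname{Div}(q,a)\ge\|P-q\|^2-o(\sigma^2)\ge\tfrac12\Delta^2-o(\sigma^2). \tag{9}
$$
Conditioning on $\mathcal D$, $\omega$, and the predictor's random numbers, and using Lemmas 3 and 4, we get
$$
\begin{aligned}
\mathbb E\bigl((Y-P)f_\omega(P)\bigr)
&=\mathbb E\bigl((\eta-\tilde a)f_\omega(\tilde a)\bigr)
+\mathbb E\bigl((\eta-\tilde a)(f_\omega(P)-f_\omega(\tilde a))\bigr)
-\mathbb E\bigl((P-\tilde a)f_\omega(P)\bigr)\\
&\ge\sigma^2/3000-O(\sigma)\Delta-\Delta(\sigma+\Delta)\\
&\ge\sigma^2/4000-C_0\Delta^2,
\end{aligned}
$$
where $C_0\ge1$ is an absolute constant that does not depend on $\varepsilon$.

Set $f:=f_\omega/(2C_0)$, which satisfies the required bounds. Adding $1/(2C_0)$ times the last inequality to (9), we see that the left-hand side of (2), averaged over $(U,\omega,H)$, is at least
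$$\sigma^2/(8000C_0)-o(\sigma^2).$$
Fix $\varepsilon$ so small that this is at least $\sigma^2/(9000C_0)$. Some value of $(U,\omega,H)$ then attains this bound. Since $\sigma^2=\varepsilon^5t^{-2}$, the theorem follows. ∎

## 5 Stable classifiers and noisy labels

In this section $k=0$, as in [2]. That paper expects narrow predictions when the scoring function is inflexible and the data set is large. One way to formalize inflexibility is stability under removal of an observation.

**Proposition 2.** *There are absolute constants $c,C>0$ such that, whenever $l\ge t^5$, the classifier of Theorem 2 satisfies*
$$
\mathbb E\bigl(A(Z_1,\dots,Z_l,X)-A(Z_1,\dots,Z_{l-1},X)\bigr)^2\le Ct^{-5}
$$
*under every $Q\in\mathcal Q_{l,0,t}$, whereas every valid predictor has price at least $ct^{-2}$ under some $Q\in\mathcal Q_{l,0,t}$.*

For $t=\lfloor l^{1/5}\rfloor$ the stability is $O(1/l)$ and the price has order at least $l^{-2/5}$. By contrast, $l$ fresh observations would give price $O(l^{-2/3})$.

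*Proof.* The bound on the price follows from Theorem 2 as before. For stability, fix $U$ and $H$. Constants may now depend on the fixed $\varepsilon$.

An expert in $E_j$ belongs to $S_{l-1}\setminus S_l$ with probability at most $\gamma(1-\gamma)^{l-1}\le2\gamma\nu_j$. So the probability that some such expert votes on the test object is $O(\gamma^2KN)=O(\gamma)$.

Condition on the test object and on the training marks of all experts voting on it, and suppose that this event does not occur. The two scores then coincide unless exactly one survivor $i\in E_j$ votes. In that case, since $d_i$ is increasing in its argument, their squared difference is at most
$$
\delta^2L\bigl[\min(d_i(S_{l-1}),L)-\min(d_i(S_l),L)\bigr].
$$
The conditional mean of the bracket is at most $L$ times the total variation distance between the conditional laws of $S_{l-1}\cap E_j$ and $S_l\cap E_j$.

These are product laws that differ only for the unreliable non-voting experts. Their inclusion probabilities are $p/(1-\gamma)$ and $p$, where
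$$p:=(1-\gamma)^l\le\min(2\nu_j,e^{-\varepsilon^5}).$$
By (1), the Kullback–Leibler divergence between the two laws is at most $4|E_j|\gamma^2p/(1-p)=O(\gamma^2N)$. By Pinsker's inequality, this case contributes $O(\delta^2\gamma\sqrt N)=O(\gamma)$. Finally, $\gamma\le t^{-5}$. ∎

Under each $Q_{U,H}$, the conditional probability of the label $1$ is $0$, $1/2$, or $1$. The next proposition shows that, for square loss, nearly deterministic labels are essential to Theorem 1(b). It uses smoothing by label flips, as in [17], with a stability argument like that for bagging in [18]. We have not optimized the exponent.

**Proposition 3.** *For every classifier and every $l$ there is a randomized Venn predictor with $k=0$ whose price for square loss is $O(\kappa^{-1/2}l^{-1/14})$ whenever $0<\kappa\le Q(Y=1\mid X)\le1-\kappa$ a.s.*

*Proof.* Put $\tau:=l^{-4/7}/2$ and $J:=\lceil l^{1/28}\rceil$. Let $\bar A$ be the expected output of $A$ after its training sequence is randomly permuted and each training label is flipped independently with probability $\tau$. By (1) and Pinsker's inequality, the flips change the law of the training sequence by at most $\tau\sqrt{l/\kappa}$ in total variation. By convexity, the expected loss of $\bar A$ exceeds that of $A$ by at most this amount.

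For fixed data, let $\Delta_i$ be the change in $\bar A$ when the $i$th training label is reversed. The covariance of the output of $A$ with the standardized $i$th flip indicator is at least $\sqrt{\tau(1-\tau)}\,|\Delta_i|$ in absolute value. Bessel's inequality gives $\sum_i\Delta_i^2\le1/\tau$.

Given $l+1$ observations, let $a_i$ be the score of the $i$th object under $\bar A$ trained on the other $l$ observations. Attach independent uniform $\xi_i\in[0,1)$ to the objects, and group the observations by the rounded score $\lfloor Ja_i+\xi_i\rfloor/J$. Let $p_y$ be the mean label in the test observation's group when its label is set to $y$. This is a Venn predictor for the extended objects, and hence valid.

The rounded test score does not depend on the test label. When that label is changed from $Y$ to $1-Y$, let $M$ be the number of other rounded scores that change. Exchangeability and the bound on $\sum_i\Delta_i^2$ give $\mathbb EM\le lJ/\sqrt{\tau l}$. If $m$ is the size of the test group under the true label, then $|p_1-p_0|\le(M+1)/m$. By exchangeability, $\mathbb P(m\le l/J^3)\le(J+1)/J^3$. Therefore
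$$
\mathbb E|p_1-p_0|\le\frac{J+1}{J^3}+\frac{J^4}{\sqrt{\tau l}}+\frac{J^3}{l}=O(l^{-1/14}).
$$

Group means minimize square loss within groups, so the expected loss of $p_Y$ is at most that of the rounded test score. Rounding is unbiased and adds at most $1/(4J^2)$ to the expected loss of $\bar A$. Replacing $p_Y$ by $P:=(p_0+p_1)/2$ adds at most $2\mathbb E|p_1-p_0|$. ∎

## 6 Conclusion

We have found the order of the worst-case price of validity for all $l$ and $k$. Guaranteeing price $\zeta$ for every classifier takes order $\zeta^{-3/2}$ additional observations as $\zeta\to0$. No reuse of the training data improves on the inductive Venn–Abers method, applied to rounded scores, by more than a constant factor.

Our example is a worst-case one. Its constants are very small, and for fixed $k$ the number of experts grows exponentially with $l$. It therefore does not conflict with the good empirical performance reported in [2, 3]. The exact rates for stable classifiers and for noisy labels remain open.
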